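# Bethe Equations of State Classified by Normal Rulings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed points of belief propagation at inverse temperature $\beta$ are the critical points of a Bethe–Kikuchi free energy [3]. Several may coexist on a graph with loops, and the mean energy then becomes a multivalued function of $\beta$, which Peltre calls the *energy spectrum* [1]. Taking $\beta$ times the free energy as a third coordinate lifts the spectrum to a Legendrian curve in $\mathbb R^3$, the *equation of state*. This curve is embedded for almost every hamiltonian. We ask how it can be knotted.

At a fixed temperature, the signed count of equilibria on a binary graph is one [4]. Watanabe recently proved that these equilibria are finite in number, and that they can sweep out circles and surfaces of any genus as external fields vary [5]. Those results describe the set of equilibria as an abstract space. Its Legendrian embedding is classical in thermodynamics [6, 7], but we know of no result on which embeddings a spin system can produce.

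We settle this question for the Bethe approximation, on temperature ranges that end with a unique non-singular equilibrium. The equation of state then closes up to a Legendrian link, and a link occurs if and only if it has a graded normal ruling in the sense of Chekanov–Pushkar and Fuchs [8, 9]. Every such link is realised over $0<\beta<\infty$ by a finite ferromagnetic Ising model with fields of arbitrary signs. In particular, an equation of state can be a right-handed trefoil but never a left-handed one. We also classify closed branches on arbitrary hypergraphs, and the Ising equations of state of two loops sharing a vertex.

## 1. Equations of state: local entropies and Legendrian fronts

Notation follows [1]. Each vertex $i$ of a finite set $\Omega$ carries a finite alphabet $E_i$ with at least two letters. The hypergraph $K\subseteq\mathcal P(\Omega)$ is closed under intersection, and its coefficients are fixed by $\sum_{a\supseteq b}c_a=1$ for $b\in K$. Let $\Gamma_0$ be the set of positive consistent beliefs $(p_a)_{a\in K}$. For potentials $h=(h_a)$, put
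$$G_h(\beta,p)=\beta\langle p,h\rangle-\check S(p),\qquad \check S(p)=\sum_{a\in K}c_a\,S(p_a).\tag{1}$$
The *equilibria* at $\beta$ are the critical points of $G_h(\beta,\cdot)$ on $\Gamma_0$. They are the stationary beliefs of generalised belief propagation [1, 2, 3].

We call $K$ a *Bethe hypergraph* if it contains the singletons and two distinct regions share at most one vertex. Graphs are examples. With $D$ the relative entropy, one then has
$$\check S(p)=\sum_iS(p_i)-\sum_{|a|\ge2}D\big(p_a\,\big\|\,\otimes_{i\in a}p_i\big).\tag{2}$$
An *Ising hamiltonian* lives on a graph with $E_i=\{\pm1\}$. It is *ferromagnetic* if each product $x_ix_j$ has a non-positive coefficient.

A *family* is a smooth function $f(t,y)=f_t(y)$, with $t$ in an open interval. If $0$ is a regular value of $\partial_yf$, the critical curve $\{\partial_yf=0\}$ is immersed in $\mathbb R^3$ by
$$(t,y)\longmapsto(t,U,z)=(t,\partial_tf,f).$$
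Its image $L(f)$ is *Legendrian*, meaning that $dz=U\,dt$ along it. We call $f$ *regular* if this immersion is also injective. The *equation of state* of $h$ is $L_h=L(G_h)$. Since $\partial_\beta G_h=\langle p,h\rangle$, it projects onto the graph of the energy spectrum. We orient $\mathbb R^3$ by $(t,U,z)$.

The *front* of a Legendrian curve is its $(t,z)$ projection. A generic front has only cusps and transverse double crossings, at distinct times. For $L_h$, cusps are singular equilibria and crossings are coincidences of free energy. A *Maslov potential* assigns an integer to each strand between cusps, with the upper value exceeding the lower by one at every cusp. Morse indices give such a potential. A closed curve has one exactly when its rotation number is zero.

A *ruling* decomposes the front of a link into *eyes*. An eye is a pair of otherwise disjoint paths from a left cusp to a right cusp. Different eyes meet only at crossings, where their paths either cross or both turn; the latter case is a *switch*. The ruling is *normal* if at each switch the vertical sections of the two eyes are nested or have disjoint interiors. It is *graded* if some Maslov potential takes equal values on the two strands of every switch. Having a graded normal ruling is invariant under Legendrian isotopy [8].

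We use three published results.

* **(A)** A generic front of a link has a graded normal ruling if and only if it is generated by a regular family on some $\mathbb R\times\mathbb R^N$ that equals a non-zero linear form in $y$ outside a compact set ([8]; [9, Thm 2.4 and §3]).
* **(B)** A knot satisfying these conditions maximises the Thurston–Bennequin number $tb$ in its smooth knot type ([10]; [9, Cor. 2.1]).
* **(C)** A Legendrian connected sum does not depend on where it is performed [11, Lemma 3.2 and §4]. On fronts, it can be made by joining two facing cusps with two disjoint arcs. We only take sums with the standard unknot, which leave a link unchanged.

## 2. Tame families and their closures

**Definition 1.** A regular family is *tame* if its critical curve is proper over $t$, and $f_t$ has exactly one critical point, non-degenerate, for $t$ near either end of the interval. Its *closure* is obtained by ending the two outer strands with cusps and joining these by an arc above the whole front. We write $f\sim f'$ when two families are tame and have Legendrian isotopic closures.

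**Definition 2.** For $0<B\le\infty$, we say that $h$ is *tame on $(0,B)$* if $G_h$ is, and we denote the closure by $\Lambda_h$.

Regularity holds for almost every $h$, by Sard's theorem. Indeed $\partial_pG_h$ is a submersion in $h$. So is $G_h(\beta,p)-G_h(\beta,p')$ for $p\ne p'$, and a double point of $L_h$ is a critical zero of this difference. On a Bethe hypergraph, properness and the condition at $\beta\to0$ will follow from Lemma 1. The only substantial hypothesis is therefore a unique non-singular equilibrium for $\beta$ close to $B$.

**Problem 1.** Which Legendrian links are closures $\Lambda_h$ on Bethe hypergraphs?

**Problem 2.** Which Legendrian links are unions of closed branches of some $L_h$, on an arbitrary hypergraph?

Two classes of families serve as intermediaries. Put
$$I(m)=\tfrac{1+m}2\ln(1+m)+\tfrac{1-m}2\ln(1-m),\qquad\text{so that } I'=\operatorname{artanh}.$$
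Let $\mathcal B_N$ be the Banach space of $C^2$ functions on $\mathbb R\times[-1,1]^N$ whose derivatives of order at most two tend uniformly to zero as $|t|\to\infty$.

**Definition 3.** A *well* is a family on $\mathbb R\times\mathbb R^N$ equal to $|y|^2$ outside a compact set. A *mean-field family* is a family on $\mathbb R\times(-1,1)^N$ of the form
$$G(t,m)=\sum_i\alpha_iI(m_i)+R(t,m),\qquad \alpha_i>0,\quad R\in\mathcal B_N.\tag{3}$$
It is a *mean-field ferromagnet* if all $\alpha_i=1$ and
$$R=a_0(t)+\sum_ia_i(t)m_i-\sum_{i<j}J_{ij}(t)m_im_j,$$
with coefficients in $C_c^\infty(\mathbb R)$ and $J_{ij}\ge0$.

The class of a tame family is unchanged by an increasing reparametrisation of $t$, by a positive constant factor, and by adding a function of $t$. We also use three standard operations.

*Elimination.* Suppose $f(t,y,w)$ has a unique critical point in $w$ for each $(t,y)$, and that it is non-degenerate. Substituting it for $w$ changes neither regularity nor $L(f)$.

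*Cut-off.* Suppose $|\nabla P|\to\infty$ on $\mathbb R^N$, while $\sigma_t(0)$ and $\nabla\sigma_t$ are uniformly bounded. Let $\omega(y)=\omega_0(y/r)$, where the bump function $\omega_0$ equals $1$ near $0$. Then $\nabla(\omega\sigma_t)$ is bounded independently of $r\ge1$. Hence $P+\omega\sigma_t$ and $P+\sigma_t$ have the same critical points and values for large $r$.

*Insertion.* Near a regular point or a non-degenerate critical point, a family reads $z(t)+P(y)$ in coordinates depending on $t$. Here $P$ is a form of degree $d=1$ or $2$. If $f=P$ outside a compact set, we may replace $P$ by $\varepsilon^df((t-t_0)/\delta,\,y/\varepsilon)$ with $\delta,\varepsilon$ small. This draws a small copy of the front of $f$.

## 3. Classification theorems

**Theorem 1.** *For a non-empty Legendrian link $\Lambda$, the following are equivalent.*

1. *$\Lambda$ is Legendrian isotopic to $\Lambda_h$ for some $h$ on a Bethe hypergraph, tame on some $(0,B)$.*
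2. *$\Lambda$ is Legendrian isotopic to $\Lambda_h$ for a ferromagnetic Ising hamiltonian on a bipartite graph, tame on $(0,\infty)$.*
3. *$\Lambda$ has a graded normal ruling.*

**Theorem 2.** *On any hypergraph, if $G_h$ is regular, every closed branch of $L_h$ has rotation number zero. Conversely, every Legendrian link whose components have rotation number zero is Legendrian isotopic to a union of closed branches for a ferromagnetic Ising hamiltonian. Every smooth link type occurs in this way.*

**Theorem 3.** *Let $h$ be tame on a Bethe hypergraph, with $L_h$ connected and with generic front. Let $\Sigma$ count its singular equilibria. Let $X_+$ and $X_-$ count the coincidences of free energy between equilibria whose Morse indices have equal and opposite parity, respectively. Then*
$$X_+-X_--\tfrac12\Sigma=\overline{tb}+1,\tag{4}$$
*where $\overline{tb}$ is the maximal Thurston–Bennequin number of the smooth knot type of $\Lambda_h$. Moreover, a non-trivial torus knot is a closure $\Lambda_h$ on some Bethe hypergraph if and only if it is positive.*

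The proofs rest on five lemmas. The first removes most of the beliefs, as is done for binary edges in [4, 5]. The others pass from a ruling to a well, then to a mean-field ferromagnet, and finally to a hamiltonian that does not depend on temperature.

Suppose either that $K$ is a graph and $X\subseteq\Omega$ meets every cycle, or that $K$ is a Bethe hypergraph and $X=\Omega$. Cut each $i\in X$ into *leaves*, one for each region of size at least two that contains it. This splits $K$ into pieces $T$, which are trees or single regions. Let $H_T$ be the energy of the edges or regions of $T$ and of its uncut vertices. The *effective energy* of the leaves is $e_T=-\ln\sum e^{-\beta H_T}$, where the sum runs over the states of the uncut vertices.

**Lemma 1.** *All beliefs except $m=(p_i)_{i\in X}$ can be eliminated from $G_h$. Up to a function of $\beta$, this leaves*
$$g(\beta,m)=\sum_{i\in X}\big(\beta\langle p_i,h_i\rangle-S(p_i)\big)+\sum_T\Theta(m;e_T),\tag{5}$$
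$$\Theta(m;e)=\min_\pi\big[\langle\pi,e\rangle+D(\pi\,\|\otimes p_i)\big],$$
*where $\pi$ ranges over laws on the leaves with marginals $p_i$. The gradient of $\Theta$ in the marginal of one leaf has oscillation at most that of $e$.*

*For two binary leaves with means $m,m'$, the function $\theta(m,m',\kappa)=\Theta(m,m';\kappa xx')$ satisfies*
$$\theta=\kappa\,mm'+\kappa^2\vartheta(m,m',\kappa),\tag{6}$$
*with $\vartheta$ smooth on $[-1,1]^2\times[-\kappa_0,\kappa_0]$ for some $\kappa_0>0$.*

*Proof.* The beliefs on $T$ are the marginals of a unique positive Markov field $p_T$. By (2), the piece $T$ contributes
$$\beta\langle p_T,H_T\rangle-S(p_T)+\sum_{\text{leaves}}S(p_i)$$
to $G_h$. The Hessian of $-S(p_T)$ in the beliefs is an inverse covariance matrix, so it is positive definite. Among all laws with the given leaf marginals, the minimiser of this contribution is $e^{-\beta H_T}$ times positive functions of single leaves. It is a Markov field, hence the unique critical point. Summing over the uncut vertices gives (5).

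Write the minimiser in $\Theta$ as $\pi=e^{-e+\sum\phi_i}\otimes p_i$. The gradient in $p_i$ is $\phi_i$, modulo constants. The marginal constraint reads
$$e^{-\phi_i(x_i)}=\sum_{(x_j)_{j\ne i}}e^{-e(x)}\prod_{j\ne i}e^{\phi_j(x_j)}p_j(x_j),$$
which bounds the oscillation of $\phi_i$.

For two binary leaves, $\xi=\partial_\kappa\theta=\mathbb E_\pi[xx']$ solves
$$(1+\xi)^2-(m+m')^2=e^{-4\kappa}\big[(1-\xi)^2-(m-m')^2\big].$$
At $\kappa=0$ this is $4\xi=4mm'$. For small $\kappa$ there is thus a single root in $[-2,2]$, and it is smooth on the closed square. Integrating from $\theta|_{\kappa=0}=0$ gives (6). ∎

**Lemma 2.** *Every non-empty link $\Lambda$ with a graded normal ruling is Legendrian isotopic to the closure of a regular well.*

*Proof.* By (A), a generic front of $\Lambda$ is generated by a family $f$ on $\mathbb R\times\mathbb R^N$, linear outside a compact set. Its leftmost cusp is a birth of critical points of indices $k$ and $k+1\le N$. We build an unknotted well with a death of the same indices, then join the two events.

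Let $y_1^2+\sigma(t,y_1)$ be a one-dimensional well in which a second minimum is born and sinks below the first, after which the first dies. Its front is a swallowtail, that is, a first Legendrian Reidemeister move. Let $Q_j$ be a diagonal form with coefficients $\pm1$ and index $j$ in the other $N-1$ variables. By cut-off, $y_1^2+Q_j+\omega\sigma$ has the same front, with a top strand of index $j+1$.

Starting from $|y|^2$, insert these families for $j=0,\dots,k$, each in the top strand of the previous one. The resulting well closes to the standard unknot, and has a death of indices $k,k+1$ at some time $t_1$.

Choose a rectangle around this cusp that meets no other part of the front. Choose a ball $O$ around the degenerate point, on which the values of the family stay within the rectangle. Insert $f$ at a regular point of $O$ shortly after $t_1$. Call the result $F$, and let $t_2$ be the time of the first inserted birth. For $t_1<t<t_2$, the function $F_t$ has no critical point in $O$.

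The joining is a version of Cerf's uniqueness of births [12]. Put $P(x,u)=x^3+Q_k(u)$, and fix a cut-off $\omega$ valid for all the functions $P+\lambda x+\lambda'\omega x$ with $|\lambda|\le1$ and $|\lambda'|\le2$. With $v=P+x$, the pair $(v,u)$ is a global coordinate system on $\mathbb R^N$. Let $\mathcal D$ be a closed ball centred at $0$ in these coordinates, containing the support of $\omega$ in its interior. On an interval slightly larger than $[t_1,t_2]$, we construct embeddings $\iota_t:\mathcal D\to O$ such that
$$F_t\circ\iota_t=z(t)+\rho(t)\big(P+\lambda(t)x\big),\qquad\rho>0,\quad|\lambda|\le1,\tag{7}$$
with $\lambda<0$ at both ends.

Near $t_1$ and $t_2$, use the birth–death normal form $z+P+\lambda_0(t)x$, where $\lambda_0>0$ on the side of $(t_1,t_2)$. For small $s$, the substitution $(x,u)\mapsto(sx,s^{3/2}u)$ gives (7) on all of $\mathcal D$, with $\rho=s^3$ and $\lambda=\lambda_0/s^2$. Take $s(t)$ small, smooth and positive, with $s^2\ge|\lambda_0|$. Require equality on a short interval after $t_1$ and on another before $t_2$. On these two intervals, (7) reads $z+\rho v$.

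Between them, move the centre of the chart along a path in $O$. A germ of chart in which $F_t=z+\rho v$ is determined by $\rho$ and by $N-1$ functions $u$ vanishing at the centre, whose differentials complete $dF_t$ to a basis. These data can be interpolated as soon as the bases at the two ends have the same orientation. This is automatic if $N=1$, and is otherwise arranged by $u_1\mapsto-u_1$ at one end.

The interpolated charts are defined on a ball of uniform radius. Compose them with homotheties in $(v,u)$, which only change $\rho$, shrinking and expanding during the two short intervals. This gives (7).

Now choose a smooth $\tilde\lambda$ with values in $[-1,0)$, equal to $\lambda$ near both ends, and add $\rho(\tilde\lambda-\lambda)\omega x$ to (7). The critical points in the chart become those of $P+\tilde\lambda x$. The two facing cusps are replaced by the disjoint arcs $z\pm2\rho(|\tilde\lambda|/3)^{3/2}$, which stay in the rectangle. By (C), the new well closes to $\Lambda$. ∎

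**Lemma 3.** *A regular mean-field family $G$ is tame. Every mean-field family $G'$ with the same weights and with $G'-G$ small enough in $\mathcal B_N$ satisfies $G'\sim G$.*

*Proof.* Critical points solve $m_i=-\tanh(\partial_iR/\alpha_i)$. They therefore exist and lie in a compact subset of the open cube, uniformly for nearby $R$. Since $I''\ge1$, the Hessian is everywhere positive definite for $|t|\ge t_0$, with a uniform $t_0$.

On $[-t_0,t_0]$, the maps $\partial_mG$ and $(t,\partial_tG,G)$ vary continuously in $C^1$ with $R$. Transversality and embeddedness of a compact curve are $C^1$-open conditions. The segment from $G$ to $G'$ thus gives a Legendrian isotopy. ∎

**Lemma 4.** *For every regular well $f$ there is a mean-field ferromagnet $G\sim f$.*

*Proof.* Replace $f$ by $\varepsilon^2f(t,y/\varepsilon)$ with $\varepsilon$ small, and substitute $y_i=\operatorname{sgn}(m_i)\sqrt{I(m_i)}$. This gives a mean-field family with unit weights and compactly supported $R$. Below, *polynomial* means polynomial in $m$ with coefficients in $C_c^\infty(\mathbb R)$.

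*Step 1: making $R$ quadratic.* We use a differentiation argument familiar from neural networks [13]. Put $\mathcal L=\ln\cosh$. Let $\mathcal C\subseteq\mathcal B_N$ be the closed convex cone generated by the polynomials of degree at most two and by the functions $-\mathcal L(\lambda)$, with $\lambda$ a polynomial of degree at most one. We claim that $\mathcal C=\mathcal B_N$.

Suppose $\mathcal C$ contains all polynomials of degree less than $d$, where $d\ge3$. Take $\lambda=\chi(t)\,w\cdot m$ with $\chi\in C_c^\infty$ and $w\in\mathbb R^N$. Take $b\in C_c^\infty$ equal to a constant $b_0$ on the support of $\chi$. Then $\mathcal C$ contains
$$\lim_{\varepsilon\downarrow0}\;-\varepsilon^{-d}\Big[\mathcal L(b+\varepsilon\lambda)-\sum_{j<d}\mathcal L^{(j)}(b)\frac{(\varepsilon\lambda)^j}{j!}\Big]=-\frac{\mathcal L^{(d)}(b_0)}{d!}\,\lambda^d.$$
The function $\mathcal L^{(d)}$ takes both signs, because $\mathcal L^{(d-1)}$ is non-zero and vanishes at $\pm\infty$. Hence $\pm\lambda^d\in\mathcal C$. By polarisation in $\chi$ and in $w$, these powers span the homogeneous polynomials of degree $d$. Polynomials are dense in $\mathcal B_N$, so the claim follows.

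By Lemma 3, we may replace $R$ by a quadratic polynomial minus $\sum_k\alpha_k\mathcal L(\lambda_k)$, with rational $\alpha_k>0$. Eliminating $m'$ from $I(m')-\lambda m'$ gives $-\mathcal L(\lambda)$. Adding one variable for each $k$ therefore yields an equivalent family
$$G=\sum_{i\ge1}\alpha_iI(m_i)+q(t,m),$$
with rational weights and a quadratic polynomial $q$ that vanishes for $|t|\ge t_0$.

*Step 2: making the couplings attractive.* We place the whole family on the unstable branch of a Curie–Weiss magnet. Add a variable $m_0$ of large integer weight $\alpha_0$, and put
$$G'=G+\alpha_0I(m_0)-\tfrac12J(t)s^2-b(t)s,\qquad s=\alpha_0m_0+\sigma,\quad\sigma=\sum_{i\ge1}\alpha_im_i.$$
On $|t|\le t_0+1$, take $b=1$ and $J=J_0$. The constant $J_0>0$ is independent of $\alpha_0$, and so large that all quadratic coefficients are non-positive.

Where $q=0$, elimination at fixed $s$ makes all the $m_i$ equal. With $\bar\alpha=\sum_{i\ge0}\alpha_i$, it leaves
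$$\bar\alpha\big[I(m)-\tfrac12J\bar\alpha\,m^2-bm\big].$$
This function has three critical points in a wedge of the $(J,b)$ plane, symmetric about $b=0$, which contains $(J_0,1)$ for large $\alpha_0$.

Let $(J,b)$ start at $(0,0)$, enter the wedge through its upper side, and rest at $(J_0,1)$ for $|t|\le t_0+1$. Let it then cross $b=0$ once, leave through the lower side and return to $(0,0)$ outside the closed wedge. Keep $J\ge0$ and make all crossings transverse. If $q$ were identically zero, the front would be a swallowtail.

On $|t|\le t_0+1$, write $m_0=\tanh\eta$. The equation $\partial_{m_0}G'=0$ becomes
$$\eta-J_0\alpha_0\tanh\eta=J_0\sigma+1.$$
Its right side is bounded independently of $\alpha_0$. For large $\alpha_0$ it has exactly three roots, all simple:
$$\eta_*=O(\alpha_0^{-1}),\qquad\eta_\pm=\pm J_0\alpha_0+O(1).$$
Their derivatives in $\sigma$ are $O(\alpha_0^{-1})$ and $O(1)$ respectively. Eliminating $m_0$ on each of these three sheets leaves $G+\phi(\sigma)$, with $\phi'=-\eta$.

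On the middle sheet, $\phi$ is bounded and $C^2$-close to a constant. By the argument of Lemma 3, this sheet carries an isotopic copy of $L(G)$, with critical values $O(1)$.

On an outer sheet, critical points satisfy $\operatorname{artanh}m_i=\eta_\pm+O(1)$. They lie in a small box at a corner of the cube, where $I''$ dominates the remaining bounded second derivatives. There is thus exactly one, the minimum on that sheet, and it is non-degenerate. Its value is within $\sup|q|$ of the value for $q=0$, which is
$$-\tfrac12J_0\bar\alpha^2+\bar\alpha\ln2\mp\bar\alpha+o(1).$$
For large $\alpha_0$, the three sheets therefore have disjoint ranges of critical values. The front of $G'$ is a swallowtail with a copy of the front of $G$ inserted in its top strand, and $G'\sim G$ by (C).

*Step 3: removing weights and squares.* Write $G'=\sum\alpha_iI(m_i)+q'$, and let $-\gamma_i(t)\le0$ be the coefficient of $m_i^2$ in $q'$. Choose $n$ so that all $n_i=n\alpha_i$ are integers. Replace $m_i$ by $n_i$ variables $m_{ir}$ with mean $\bar m_i$. The family
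$$\sum_{i,r}\Big[I(m_{ir})+\frac{n\gamma_i}{n_i^2}\,m_{ir}^2\Big]+n\,q'(t,\bar m)$$
is a mean-field ferromagnet, since the squares cancel. The brackets have positive second derivative, so elimination at fixed $\bar m$ gives $m_{ir}=\bar m_i$. It leaves $n\big(G'+\sum\gamma_i\bar m_i^2/n_i\big)$, and Lemma 3 applies for large $n$. ∎

A hamiltonian only allows all coefficients to be scaled together by $\beta$. To obtain arbitrary dependence on temperature, we combine decorating spins [14] with Wiener's argument on translates [15].

**Lemma 5.** *For every regular mean-field ferromagnet $G$ there is a ferromagnetic Ising hamiltonian $h$ on a bipartite graph with $G_h\sim G$ on $(0,\infty)$.*

*Proof.* Put $\beta=e^t$, $\psi(w)=-\ln(1+e^{-w})$ and $\ell(t)=\psi(e^t)$. Take one spin $x_i$ for each variable of $G$; these form the set $X$. Auxiliary spins are written $z\in\{0,1\}$. Estimates on functions of $t$ are in $\mathcal B_0$.

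*Fields.* Attach to a spin $x$ a pendant spin with energy $e^\tau z(1+\varepsilon x)$, where $|\varepsilon|<1$. This edge is ferromagnetic for one of the two labellings of $z$ by $\pm1$. The effective energy is $\ell\big(t+\tau+\ln(1+\varepsilon x)\big)$, and its coefficient of $x$ is $\varepsilon\ell'(t+\tau)+O(\varepsilon^2)$. Thus $n$ copies with $\varepsilon=a/n$ produce a field tending to $a\,\ell'(t+\tau)$.

The translates of $\ell'(t)=e^t/(1+e^{e^t})$ span a dense subspace of $\mathcal B_0$. Indeed, a continuous functional $\nu$ on $\mathcal B_0$ is a sum of derivatives of order at most two of finite measures, so $\hat\nu$ is a continuous function. If $\nu$ annihilates the translates, then $\hat\nu(\xi)\,\widehat{\ell'}(-\xi)=0$. As $\ell'$ decays exponentially, its transform is analytic with isolated zeros. Hence $\nu=0$.

Pendant spins can therefore approximate any field in $\mathcal B_0$.

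*Couplings.* Join $x_i$ and $x_j$ through a *mediator* with energy $z\big(1-\varepsilon(x_i+x_j)\big)$, where $0<\varepsilon<\frac14$. Both edges are ferromagnetic. Give the mediator its own pendant spins, which add $u(t)z$ to the effective energy, and put $w=\beta+u$. Up to a function of $t$, this piece has effective energy
$$\psi\big(w-\varepsilon\beta(x_i+x_j)\big)=e_0(t)+e_1(t)(x_i+x_j)+\kappa(t)\,x_ix_j.$$
Taylor's formula gives $e_1\in\mathcal B_0$ and
$$\kappa=-\tfrac14\varepsilon^2\beta^2\operatorname{sech}^2(w/2)+O(\varepsilon^4).$$
These estimates hold in $\mathcal B_0$ because $u$ is bounded in $C^2$, the powers of $\beta$ vanish as $t\to-\infty$, and the derivatives of $\psi$ decay exponentially at $+\infty$.

Take $n$ identical mediators with $\varepsilon^2=4C/n$. By (6), their contribution to (5) is a function of $t$, plus $ne_1(m_i+m_j)$, plus a term converging in $\mathcal B_N$ to
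$$-C\beta^2\operatorname{sech}^2(w/2)\,m_im_j.\tag{8}$$

To match $J_{ij}$, choose $C>0$ with $J_{ij}\le C\beta^2/2$. Let $\chi:\mathbb R\to(0,1]$ equal a small constant on a long interval containing the support of $J_{ij}$, and equal $1$ outside a slightly longer one, with uniformly bounded derivatives. Then
$$\tilde J=J_{ij}+\chi\,C\beta^2\operatorname{sech}^2(\beta/2)$$
is as close to $J_{ij}$ as we wish, and $0<\tilde J<C\beta^2$. The equation $C\beta^2\operatorname{sech}^2(w/2)=\tilde J$ has a smooth positive solution $w$, equal to $\beta$ for large $|t|$. Choose the pendant spins so that $u$ approximates $w-\beta$. This suffices, since (8) depends continuously on $u\in\mathcal B_0$.

Do this for each pair $i<j$, and then take $n$ large. Last, attach pendant spins to each $x_i$ to bring its total field close to $a_i$. The graph is bipartite and $X$ meets every cycle. Up to a function of $t$, the family (5) is arbitrarily close to $G$, and Lemma 3 concludes. ∎

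*Proof of Theorem 1.* Lemmas 2, 4 and 5 give (3)⇒(2), and (2)⇒(1) is immediate. Assume (1).

Apply Lemma 1 with $X=\Omega$. It gives $g=-\sum S(p_i)+R$, where $R=0$ at $\beta=0$ and $|\nabla_mR|\le C_0\beta$. The centred log-probabilities $y=-\nabla_m\sum S(p_i)$ are global coordinates ranging over $\mathbb R^N$. Critical points satisfy $|y|\le C_0\beta$. This gives properness and, by the implicit function theorem, a unique non-degenerate equilibrium for small $\beta$.

Fix $\beta_1<B$ in the final range of uniqueness, and put $C=C_0\beta_1$. Let $Y$ be the vector field $\dot m=y$. For $0\le\beta\le\beta_1$ we have
$$Yg=|y|^2+y\cdot\nabla_mR>0\quad\text{when }|y|>C.$$
Also $Y|y|^2>0$ for $y\ne0$, since the Hessian of entropy is negative definite. Put
$$\tilde g=\chi(|y|^2)\,g+\varphi(|y|^2).$$
Here $\chi\ge0$ has compact support and equals $1$ on $[0,C^2+2]$. The function $\varphi$ is non-decreasing, vanishes on $[0,C^2+1]$ and is the identity near infinity. We require $\varphi'>|\chi'|\sup|g|$ on $[C^2+2,\infty)$, the supremum being over $0\le\beta\le\beta_1$ and the support of $\chi(|y|^2)$.

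Then $Y\tilde g>0$ for $|y|>C$. So $\tilde g$ generates the same curve as $g$, and equals $|y|^2$ for large $|y|$.

At $\beta=0$, both $\tilde g_0$ and $|y|^2$ increase along $Y$ away from $0$, and both have a non-degenerate minimum at $0$. Every function on the segment between them thus has a single, non-degenerate critical point.

Follow this segment from $|y|^2$ to $\tilde g_0$, continue to $\tilde g_{\beta_1}$, and return by the same path. After a smooth reparametrisation and a small perturbation, this is a well with generic front. Insert it at the minimum of the standard family, linear outside a compact set, in which one pair of indices $0,1$ is born and dies.

By (A), the resulting front has a graded normal ruling. At the middle time it has only two strands, which must belong to the same eye. Cut there and join them by a right cusp. This gives a graded normal ruling of a front of $\Lambda_h$. ∎

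*Proof of Theorem 2.* After a small perturbation of $G_h$, a given closed branch has a generic front. Morse indices form a Maslov potential on it, so its rotation number is zero.

Conversely, take a front of the given link with a Maslov potential $\mu$. We use the standard doubling: add a copy shifted slightly upwards, with potential $\mu+1$. Near each cusp, the two copies cross once, along strands of equal potential. Switch at exactly these crossings. The eyes are the thin strips between each strand and its copy, and at each switch they have disjoint interiors. The doubled link therefore has a graded normal ruling.

Apply Theorem 1 to two such doubled links placed side by side. One of them avoids the closing arc, so it consists of closed branches. Finally, stabilisations bring the rotation numbers to zero in any smooth link type. ∎

*Proof of Theorem 3.* Orient strands of even index to the right and strands of odd index to the left. A crossing is positive exactly when its two strands run in the same direction. Since $tb$ is the writhe minus half the number of cusps,
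$$tb(\Lambda_h)=X_+-X_--\tfrac12(\Sigma+2).$$
Theorem 1 and (B) give (4).

The closure of a positive braid has a front with nested cusps, whose crossings all involve strands of equal potential. Switching at every crossing gives nested eyes, hence a graded normal ruling. All positive torus knots therefore occur.

For the negative torus knot of type $(-p,q)$, with $p>q\ge2$ coprime, the representatives of maximal $tb$ have rotation numbers of the form $\pm(p-q-2qk)$ [11, Thm 4.2]. None of these is zero, so (B) excludes a graded normal ruling. ∎

## 4. Conclusion

The energy spectra drawn in [1] come from an Ising model with two loops. When the loops share one vertex, the links can be listed, and the trefoil already appears. Write $\mathrm T(2,n)$ for the closure of the positive two-strand braid with $n\ge0$ crossings, drawn with nested cusps.

**Proposition.** *Consider connected graphs with exactly two cycles, which share a single vertex. The closures of tame Ising hamiltonians on such graphs are exactly the connected sums of links $\mathrm T(2,n)$, taken along one common component.*

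*Proof.* Apply Lemma 1 with $X$ the shared vertex. Up to a function of $\beta$,
$$g=I(m)+a\,m+\theta(m,m,\kappa_1)+\theta(m,m,\kappa_2),$$
where $a,\kappa_1,\kappa_2$ depend on $\beta$. Put $m=\tanh\eta$. The minimiser for $\theta(m,m,\kappa)$ is proportional to $e^{-\kappa xx'+c(x+x')}$. Its marginal constraint reads $\sinh(2c-\eta)=e^{2\kappa}\sinh\eta$, and $\frac{d}{dm}\theta(m,m,\kappa)=2(c-\eta)$. With $\mu_j=e^{2\kappa_j}$, we get $\partial_mg=a+\phi(\eta)$, where
$$\phi=\sum_j\operatorname{arsinh}(\mu_j\sinh\eta)-\eta,\qquad \phi'=\sum_j\big(1+(\mu_j^{-2}-1)\operatorname{sech}^2\eta\big)^{-1/2}-1.$$
If some $\mu_j\ge1$, then $\phi'>0$. Otherwise $\phi'$ increases strictly with $|\eta|$. There are thus at most three equilibria.

Perturb $(a,\kappa_1,\kappa_2)$ to make the front generic. Each window with three equilibria contains two minima below one saddle. If the minima cross $n$ times, the window contributes a summand $\mathrm T(2,n)$.

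Conversely, take two triangles with energy $-x_ix_j$ on each edge. Then $\tanh\kappa_j=-\tanh^3\beta$, so $\mu=\mu_1=\mu_2$ decreases from $1$ to $0$. There are three equilibria exactly when $\mu<\frac12$ and $|a|<a_*:=\max_{\eta\ge0}(-\phi)$. The minima cross where $a=0$. Since $\operatorname{arsinh}(\mu\sinh\eta)\ge\max(0,\eta+\ln\mu)$ for $\eta\ge0$, we have $a_*\le-\ln\mu\le2\beta$.

A field and pendant spins at the shared vertex give $a=\pm3\beta+u$, with $u$ in a dense subset of $\mathcal B_0$, by the proof of Lemma 5. So $a$ can visit the band $|a|<a_*$ any finite number of times, with prescribed numbers of sign changes, and then leave it for good. ∎

A single first-order transition is thus unknotted. Two transitions within one coexistence window give a Hopf link, and three give a right-handed trefoil.

The ruling condition sees more than the signed count of [4]. Any arc crossing the temperature range has signed count one at every generic $\beta$. Yet if the arc closes to a left-handed trefoil, or violates (4), a tame Bethe system must have another branch of equilibria.

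We have not estimated the size of the realising graphs. The necessity of a ruling also relies on the gradient bound of Lemma 1, which we proved only for Bethe hypergraphs. Whether a general Kikuchi approximation can have a left-handed trefoil as its entire equation of state remains open.
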